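# The Exact Asymptotic Minimax MSE in High-Dimensional Linear Models With a Weakly Correlated Random Model Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a deterministic complex vector, known to lie in an ellipsoid, in a linear model whose matrix is random and unobserved, with known mean and covariance. The minimax linear estimator is known to solve a semidefinite program (SDP). We determine the minimax mean-squared error (MSE) over *all* estimators, to within a factor $1+o(1)$. We assume that the effective dimension of the problem grows, that the noise caused by the matrix exceeds the additive noise by at most a small power of this dimension, and that the covariance of the matrix satisfies a norm condition. No structure is imposed on that covariance. The minimax MSE is obtained by restricting the dual variable of the SDP to be a rank-one matrix plus a matrix of small norm. It is attained by a nonlinear estimator computed from a short sequence of SDPs. For well-conditioned models with $m$ parameters, $n$ observations and bounded normalized covariance, the formula holds under circular Gaussian distributions when $n=o(m^2)$, and can fail when $n$ is of order $m^2$. When $n=o(m^{3/2})$ it also holds for the worst distribution with the given moments. Under our assumptions, the linear estimator is asymptotically minimax for every Kronecker covariance. In contrast, we give a model in which its MSE stays bounded away from zero while the minimax MSE is $O(m^{-1/4})$.

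**Index Terms**—Minimax mean-squared error (MSE), nonlinear estimation, Pinsker's theorem, random model matrix, semidefinite programming.

## I. INTRODUCTION

Many problems in communications and array processing call for estimating a deterministic vector $x$ from $y=Hx+w$, where $w$ is noise and the model matrix $H$ is known only through its mean and covariance. Eldar [1] showed that if $x$ lies in an ellipsoid, then the linear estimator with the smallest worst-case mean-squared error (MSE) solves a semidefinite program (SDP). This estimator is the Wiener filter for a least favorable signal covariance $\Pi$, which is the dual variable of the SDP. The restriction to linear estimators leaves open what accuracy is actually attainable in this model, and by which estimator.

When $H$ is known and the noise is Gaussian, the answer is classical. Pinsker [2] proved that as the effective dimension grows, the linear minimax MSE is asymptotically equal to the minimax MSE over all estimators. Nonasymptotic near-optimality holds for general matrices and signal sets [3]. Sharp constants are also known for heteroscedastic nonparametric regression [4], [5], and inverse problems with noisy eigenvalues are treated in [6]. Random matrices that are *observed* by the estimator are studied in [7], [8]. For an unobserved random matrix, the closest works that we know, besides [1], are [9] and [10]. The first develops the maximum-likelihood estimator and the Cramér–Rao bound under Gaussian uncertainty. The second designs linear and polyhedral estimators by minimizing upper bounds on their risk.

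The difficulty with an unobserved random $H$ is that the covariance of $y$ depends on $x$. A linear estimator must guard against all mixtures of these covariances. A nonlinear estimator can learn part of $x$ and then adapt to the corresponding covariance. It may also extract information about $x$ from the covariance itself.

In this paper, we show that the first effect changes the minimax MSE to leading order, and we compute the change exactly under conditions that make the second effect negligible. The minimax MSE is given by the dual problem of [1] with one additional constraint:

$$\Pi=\mu\mu^*+\Delta,\qquad \|\Delta\|\ \text{small}.$$

Thus the least favorable signal is a fixed vector plus a random part spread over many directions. The assumptions, stated in Theorem 3, are that the effective dimension is large, that the model noise is not too large relative to the additive noise, and that the covariance of $H$ satisfies a norm condition. They require no commutativity or Kronecker structure. The formula holds for circular Gaussian $H$ and $w$. Under one further norm condition it also holds when only the first two moments are known, so that the Gaussian distribution is asymptotically least favorable.

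In Section II, we define the restricted dual problem. In Section III, we show that its value bounds the MSE of every estimator from below. In Section IV, we construct an estimator that attains this value from the single observation $y$, without splitting the data and without solving the restricted dual, which is nonconvex. Section V combines the two bounds and identifies cases in which the linear estimator of [1] is asymptotically minimax. Section VI gives two examples. In the first, the linear estimator is inconsistent while ours converges at a polynomial rate. The second shows that our dimension condition for the Gaussian case cannot be improved in order.

Throughout, $(\cdot)^*$ is the Hermitian conjugate, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_a$ is the $a$th standard basis vector. For Hermitian $A$, the positive part is $A_+$, and $A_\tau=A-(A-\tau I)_+$ is obtained by truncating the eigenvalues at $\tau$. The circular complex Gaussian distribution is denoted by $\mathcal{CN}$, and relative entropy, in nats, by $D(\cdot\|\cdot)$.

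## II. PROBLEM FORMULATION

### A. The Model

Let $y=Hx+w$, where $x\in\mathbb C^m$ satisfies $x^*Tx\le U^2$ with $T\succ0$. The $n\times m$ matrix $H$ has mean $M$ and known covariance. The noise $w$ is independent of $H$, with mean zero and covariance $C_w\succ0$.

Let $u^2=U^2/\lambda_{\min}(T)$. Replacing $y$ by $C_w^{-1/2}y$ and $x$ by $x/u$ divides every MSE by $u^2$. We may therefore assume that

$$C_w=I,\qquad \lambda_{\min}(T)=1,\qquad x\in\mathcal X=\{x:x^*Tx\le1\}. \tag{1}$$

In particular, $\mathcal X$ lies in the unit ball. All quantities below refer to this normalization.

Let $K_{ab}$ be the cross-covariance of columns $a$ and $b$ of $H$. We denote by $K$ the block matrix with $(a,b)$ block $K_{ab}$, which is the covariance of $\mathrm{vec}(H)$, and by $K'$ the block matrix with $(a,b)$ block $K_{ba}$. Define

$$\mathcal K(X)=E\{(H-M)X(H-M)^*\}=\sum_{a,b}X_{ab}K_{ab},\qquad \Sigma(X)=I+\mathcal K(X).$$

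Then $y$ has mean $Mx$ and covariance $\Sigma(xx^*)$.

We consider three minimax values of the MSE $E\|\hat x-x\|^2$ over $\mathcal X$.

- $R_L$ is the minimax MSE over linear estimators, as in [1].
- $R_*$ is the minimax MSE over all estimators, where the maximum is also over all distributions of $H$ and $w$ with the given moments.
- $R_G$ is the minimax MSE over all estimators when $H-M$ and $w$ are known to be circular Gaussian.

Clearly $R_G\le R_*\le R_L$. Randomized estimators are allowed, since averaging over the randomization cannot increase the MSE.

Let $R_0$ be the value of $R_L$ in the nominal model $H=M$, and define

$$\nu=\|(T+M^*M)^{-1}\|,\qquad d=R_0/\nu. \tag{2}$$

Here $\nu$ measures the error in a single direction, so that $d$ is the *effective dimension* of the nominal problem.

The uncertainty in $H$ enters through three numbers. We let $\beta$ be any number such that $\|\mathcal K(xx^*)\|\le\beta-1$ whenever $\|x\|\le1$. One may always take $\beta=1+\|K\|$. It follows that

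$$0\preceq\mathcal K(X)\preceq(\beta-1)\mathrm{Tr}(X)I,\qquad X\succeq0. \tag{3}$$

We also let

$$h=\max_{\|x\|\le1}\sum_a\|\mathcal K(xe_a^*)\|_F^2,\qquad \kappa=\min\{\beta h/d,\ \|K\|^2+\|K'\|^2\}. \tag{4}$$

Stacking the matrices $\mathcal K(xe_a^*)$ vertically gives $K'(x\otimes I)$, and stacking their adjoints gives $K(\bar x\otimes I)$. Since $K^2\preceq\|K\|K$,

$$h\le\|K\|\max_{\|x\|\le1}\mathrm{Tr}\,\mathcal K(xx^*)\le n\beta\|K\|. \tag{5}$$

### B. The Restricted Dual Problem

For $\Delta\succeq0$ and $\Sigma\succ0$, the Wiener error is

$$F(\Delta,\Sigma)=\min_G\mathrm{Tr}\big((I-GM)\Delta(I-GM)^*+G\Sigma G^*\big). \tag{6}$$

This function is continuous, nondecreasing in each argument, and jointly homogeneous of degree one. The minimizer is the Wiener matrix $G=\Delta M^*(\Sigma+M\Delta M^*)^{-1}$. We denote by $P$ the matrix inside the trace at this minimizer. If $\Delta\succ0$, then

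$$P=(\Delta^{-1}+M^*\Sigma^{-1}M)^{-1},\qquad G=PM^*\Sigma^{-1}. \tag{7}$$

The convex hull of $\{xx^*:x\in\mathcal X\}$ is $\{\Pi\succeq0:\mathrm{Tr}(T\Pi)\le1\}$. The minimax theorem therefore gives

$$R_L=\max\{F(\Pi,\Sigma(\Pi)):\ \Pi\succeq0,\ \mathrm{Tr}(T\Pi)\le1\}, \tag{8}$$

and the linear minimax estimator is the Wiener matrix of a maximizer [1, Th. 1]. Our main object is the following restriction of (8). For $\tau>0$, let

$$V_\tau=\max\{F(\Delta,\Sigma(\mu\mu^*+\Delta)):\ \mu^*T\mu+\mathrm{Tr}(T\Delta)\le1,\ \ 0\preceq\Delta\preceq\tau I\}. \tag{9}$$

*Lemma 1:* Let $\Delta\succeq0$, $\mathrm{Tr}(T\Delta)\le1$ and $I\preceq\Sigma\preceq\beta I$. Then the Wiener matrix satisfies

$$GG^*\preceq G\Sigma G^*\preceq P\preceq\beta\nu I, \tag{10}$$

and

$$F(\Delta,\Sigma)\le(1+\beta\nu/\tau)F(\Delta_\tau,\Sigma). \tag{11}$$

In addition, $1\le d\le m$, $\nu\le1/d$, and for $\tau\ge\nu$,

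$$R_0/2\le V_\tau\le R_L\le\beta R_0. \tag{12}$$

*Proof:* By continuity we may assume that $\Delta\succ0$. The trace constraint implies $\Delta^{-1}\succeq T$. Hence $P^{-1}\succeq(T+M^*M)/\beta$, which together with (6) proves (10). Next, $\Delta_\tau^{-1}\preceq\Delta^{-1}+I/\tau$ and $I\preceq\beta\nu P^{-1}$. Thus truncating $\Delta$ increases $P^{-1}$ by at most the factor $1+\beta\nu/\tau$, which proves (11).

When $\Sigma=I$, both arguments hold with $\beta$ replaced by 1. This gives $R_0\le m\nu$ and $R_0\le(1+\nu/\tau)V_\tau$. The remaining inequalities in (12) follow from (3), monotonicity and homogeneity. The zero estimator shows that $R_0\le1$. Finally, let $v$ be a unit eigenvector of $T+M^*M$ with the smallest eigenvalue. Then $F(vv^*/(v^*Tv),I)=\nu$, so that $R_0\ge\nu$. ∎

## III. LOWER BOUND ON THE MINIMAX MSE

In this section $y\sim\mathcal{CN}(Mx,\Sigma(xx^*))$. We use the van Trees method, which was applied to Pinsker's problem in [11]. The additional work here is to control the dependence of the covariance on $x$. Fix $0<\varepsilon<1/37$ and $\tau\ge\nu$, and suppose that

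$$\beta\le\varepsilon^5d,\qquad \beta^2h\nu\le\varepsilon d,\qquad \tau\kappa\le\varepsilon^3. \tag{13}$$

### A. A Prior Supported on the Ellipsoid

Take a feasible pair in (9) with $\Delta\succ0$ and value arbitrarily close to $V_\tau$. Multiply both $\mu\mu^*$ and $\Delta$ by $1-\varepsilon$, and call the resulting pair $(\mu,\Delta)$. Let $\bar\Sigma=\Sigma(\mu\mu^*+\Delta)$, let $P$ and $G$ be given by (7) for $(\Delta,\bar\Sigma)$, and put $p=\mathrm{Tr}(P)$.

The scaling reduces the value by at most the factor $1-\varepsilon$. We may therefore make $p$ exceed any given number smaller than $(1-\varepsilon)V_\tau$. In particular, we may assume that $p\ge R_0/4$, and then (10) gives

$$\|G\|^2\le\|P\|\le\beta\nu\le4\beta p/d,\qquad \|G\|_F^2\le p. \tag{14}$$

We write $p=p_1+p_2$, where $p_1=\mathrm{Tr}(P\Delta^{-1}P)$ and $p_2=\mathrm{Tr}(G\bar\Sigma G^*)$.

Let $\varphi$ be the density of $\mathcal{CN}(\mu,\Delta)$, and let $E_0$ denote expectation under it. Our prior is

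$$\pi=\chi^2\varphi/Z,\qquad \chi(x)=\min\{1,\ 2(1-x^*Tx)_+/\varepsilon\},\qquad Z=E_0\chi^2.$$

It is Lipschitz and supported on $\mathcal X$. Since $E_0\{x^*Tx\}\le1-\varepsilon$, Markov's inequality gives $Z\ge\varepsilon/2$. Consequently,

$$E_\pi f\le(2/\varepsilon)E_0f\qquad\text{for every } f\ge0. \tag{15}$$

Let $\psi$ be the gradient, with respect to $\bar x$, of the logarithm of the joint density of $(x,y)$. Projecting onto $\mathcal X$ does not increase the error, so it suffices to consider bounded estimators $\hat x$. Integration by parts in $x$ gives $E\{(\hat x-x)\psi^*\}=I$. Thus $E\{(P\psi)^*(\hat x-x)\}=p$, and by the Cauchy–Schwarz inequality,

$$R_G\ge p^2/E\|P\psi\|^2. \tag{16}$$

### B. Bounding the Information

Write $\Sigma_x=\Sigma(xx^*)$, $r=y-Mx$ and $N_a=\mathcal K(xe_a^*)=\partial\Sigma_x/\partial\bar x_a$. Then $\psi=\psi_1+\psi_2+\psi_3$, where

$$\psi_1=-\Delta^{-1}(x-\mu)+2\nabla_{\bar x}\chi/\chi,\qquad \psi_2=M^*\Sigma_x^{-1}r,$$

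$$[\psi_3]_a=r^*\Sigma_x^{-1}N_a\Sigma_x^{-1}r-\mathrm{Tr}(\Sigma_x^{-1}N_a).$$

Given $x$, the vectors $\psi_2$ and $\psi_3$ have mean zero. They are also uncorrelated, since one is odd in $r$ and the other is even. Hence $E\|P\psi\|^2=\sum_iE\|P\psi_i\|^2$, and we bound the three terms in turn.

*1) The Prior:* Put $\omega=\Delta^{-1/2}(x-\mu)$ and $A=\Delta^{-1/2}P^2\Delta^{-1/2}$, so that $\|P\Delta^{-1}(x-\mu)\|^2=\omega^*A\omega$. The matrix $A$ has the same eigenvalues as $P\Delta^{-1}P\preceq P$. Under $E_0$, the form $\omega^*A\omega$ therefore has mean $p_1$ and variance

$$\|A\|_F^2\le\|P\|p\le4\varepsilon^5p^2.$$

Applying (15) to the squared deviation gives $E_\pi\{\omega^*A\omega\}\le p_1+3\varepsilon^2p$.

Since $PTP\preceq P$, we have $\|PTx\|^2\le\|P\|$ on $\mathcal X$. It follows that

$$E_\pi\|2P\nabla_{\bar x}\chi/\chi\|^2\le\frac4Z\cdot\frac4{\varepsilon^2}\|P\|\le128\varepsilon^2p.$$

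By the triangle inequality,

$$E\|P\psi_1\|^2\le(\sqrt{p_1}+14\varepsilon\sqrt p)^2\le p_1+(28\varepsilon+196\varepsilon^2)p. \tag{17}$$

*2) The Mean of the Observations:* Let $Y=\Sigma_x-\bar\Sigma$, and note that $E_0Y=0$. We have $PM^*=G\bar\Sigma$ and

$$\bar\Sigma\Sigma_x^{-1}\bar\Sigma=\bar\Sigma-Y+Y\Sigma_x^{-1}Y.$$

Since $\Sigma_x\succeq I$, this gives

$$E\{\|P\psi_2\|^2\mid x\}\le p_2+\sqrt p\,\|YG^*\|_F+\|YG^*\|_F^2. \tag{18}$$

We now use the constraint $\Delta\preceq\tau I$. The Gaussian Poincaré inequality states that

$$E_0|f-E_0f|^2\le\tau\sum_aE_0\big\{|\partial f/\partial x_a|^2+|\partial f/\partial\bar x_a|^2\big\}.$$

Applying it to each entry of $YG^*$ yields

$$E_0\|YG^*\|_F^2\le\tau E_0\sum_a\big(\|N_a^*G^*\|_F^2+\|N_aG^*\|_F^2\big).$$

The sum is at most $2h\|x\|^2\|G\|^2$. By the stacking identities following (4), it is also at most $(\|K\|^2+\|K'\|^2)\|x\|^2\|G\|_F^2$. Using (14) and $E_0\|x\|^2\le1$, we obtain $E_0\|YG^*\|_F^2\le8\tau\kappa p$. Then (13) and (15) give $E_\pi\|YG^*\|_F^2\le16\varepsilon^2p$, and (18) implies

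$$E\|P\psi_2\|^2\le p_2+(4\varepsilon+16\varepsilon^2)p. \tag{19}$$

*3) The Covariance of the Observations:* Given $x$, the variance of $[\psi_3]_a$ is $\|\Sigma_x^{-1/2}N_a\Sigma_x^{-1/2}\|_F^2\le\|N_a\|_F^2$. Hence

$$E\|P\psi_3\|^2\le h\|P\|^2\le4\beta^2h\nu p/d\le4\varepsilon p. \tag{20}$$

### C. Summary of the Lower Bound

Adding (17), (19) and (20) gives $E\|P\psi\|^2\le(1+18\varepsilon)^2p$. By (16),

$$R_G\ge(1-\varepsilon)(1+18\varepsilon)^{-2}V_\tau\ge(1-37\varepsilon)V_\tau.$$

The final bound is trivial for $\varepsilon\ge1/37$, so we have proved the following.

**Theorem 1 (Lower Bound):** Let $\varepsilon>0$ and $\tau\ge\nu$ satisfy (13). Then $R_*\ge R_G\ge(1-37\varepsilon)V_\tau$.

## IV. A NONLINEAR MINIMAX ESTIMATOR

We now construct an estimator whose MSE is close to $V_\tau$. It maintains a guess $z$ of $x$. An SDP provides an affine estimator whose MSE is at most about $V_\tau$, unless $x-z$ is large in certain directions that the SDP identifies. We then correct $z$ in those directions. Each failure brings $z$ closer to $x$, so failures are rare.

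The corrections are computed from $y$ itself. We add noise to them so that the chosen affine estimators depend only weakly on the noise in $y$. This progress argument is in the spirit of [12], and the use of added noise to permit reuse of data follows [13], [14].

Fix $0<\varepsilon\le1/2$ and $\tau\ge\beta\nu/\varepsilon$, and let

$$S=\lceil\beta^2/\varepsilon^2\rceil,\qquad \lambda=\beta R_L/\varepsilon.$$

Using (12), we have

$$S\le2\beta^2/\varepsilon^2,\qquad \lambda/S\le2\varepsilon V_\tau. \tag{21}$$

### A. A Localized SDP

The MSE of the affine estimator $Gy+g$ is

$$\mathcal E(G,g;x)=\|(GM-I)x+g\|^2+\mathrm{Tr}(G\Sigma(xx^*)G^*).$$

For $z\in\mathcal X$, consider the problem

$$\min_{G,g,\Lambda,\alpha,t}\ \{t+\tau\mathrm{Tr}(\Lambda)\} \tag{22}$$

subject to $0\preceq\Lambda\preceq\lambda I$, $\|G\|^2\le\beta\nu$, $\alpha\ge0$, and

$$\mathcal E(G,g;x)\le t+(x-z)^*\Lambda(x-z)+\alpha(x^*Tx-1)\quad\text{for all }x\in\mathbb C^m. \tag{23}$$

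Factoring $K$ gives $\mathcal K(X)=\sum_lA_lXA_l^*$ with at most $mn$ terms, so that

$$\mathcal E(G,g;x)=\|(GM-I)x+g\|^2+\sum_l\|GA_lx\|^2+\|G\|_F^2.$$

This is the squared norm of the product of a matrix that is affine in $(G,g)$ with the vector $(x,1)$. By a Schur complement, (23) is a single linear matrix inequality. Thus (22) is an SDP of polynomial size.

*Lemma 2:* For every $z\in\mathcal X$, the minimum in (22) is attained and is at most $\min\{R_L,(1+\varepsilon)^2V_\tau\}$. Every solution satisfies $\mathrm{Tr}(\Lambda)\le R_L/\tau$.

*Proof:* Let $\mathcal Z=\{(\mu,X):X\succeq\mu\mu^*,\ \mathrm{Tr}(TX)\le1\}$, which is convex and compact. Write $\Delta=X-\mu\mu^*$ and $\Gamma=\Delta+(\mu-z)(\mu-z)^*$, and define

$$\mathcal L=\|(GM-I)\mu+g\|^2+\mathrm{Tr}\big((I-GM)\Delta(I-GM)^*+G\Sigma(X)G^*\big)-\mathrm{Tr}\big(\Lambda(\Gamma-\tau I)\big).$$

The terms that are quadratic in $\mu$ cancel, so $\mathcal L$ is affine in $(\mu,X)$. It is convex in $(G,g,\Lambda)$.

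Minimize $\mathcal L$ subject to $\|G\|^2\le\beta\nu$ and $0\preceq\Lambda\preceq\lambda I$. The best $g$ is $(I-GM)\mu$, so $g$ may be confined to a fixed ball. The Wiener matrix is feasible by (10). By the minimax theorem,

$$v:=\min_{G,g,\Lambda}\max_{\mathcal Z}\mathcal L=\max_{\mathcal Z}\big\{F(\Delta,\Sigma(X))-\lambda\mathrm{Tr}(\Gamma-\tau I)_+\big\}. \tag{24}$$

By (8), $F(\Delta,\Sigma(X))\le R_L$ on $\mathcal Z$, so $v\le R_L$. The point $(z,zz^*)$ shows that $v\ge0$. At a maximizer of the right-hand side of (24), we therefore have

$$\mathrm{Tr}(\Delta-\Delta_\tau)\le\mathrm{Tr}(\Gamma-\tau I)_+\le R_L/\lambda=\varepsilon/\beta.$$

It follows from (3) that $\Sigma(X)\preceq(1+\varepsilon)\Sigma(\mu\mu^*+\Delta_\tau)$. The pair $(\mu,\Delta_\tau)$ is feasible in (9), and (11) gives

$$v\le F(\Delta,\Sigma(X))\le(1+\varepsilon)F(\Delta_\tau,\Sigma(X))\le(1+\varepsilon)^2V_\tau.$$

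Now fix a minimizer $(G,g,\Lambda)$ in (24). The constraint $\mathrm{Tr}(TX)\le1$ holds strictly at $(0,0)$. By Lagrange duality, there is an $\alpha\ge0$ such that $\mathcal L\le v+\alpha(\mathrm{Tr}(TX)-1)$ whenever $X\succeq\mu\mu^*$. Taking $(\mu,X)=(x,xx^*)$ gives (23) with $t=v-\tau\mathrm{Tr}(\Lambda)$. Hence the value of (22) is at most $v$.

Setting $x=z$ in (23) shows that $t\ge0$ at every feasible point, which gives the bound on $\mathrm{Tr}(\Lambda)$. Setting $x=0$ shows that $\alpha$ and $g$ are bounded on sublevel sets, so the minimum is attained. ∎

We fix a solution of (22) that depends measurably on $z$.

### B. The Estimator

We first choose a preliminary estimate $\tilde x=G_0y$. Let

$$\rho=\min\{R_L,\ \varepsilon\nu/\tau\}.$$

If $\rho=R_L$, then $G_0$ is the linear minimax matrix of [1]. Otherwise $G_0=P_0M^*$, where $P_0=(T+M^*M)^{-1}$. In both cases $\|G_0\|^2\le\beta\nu$.

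For every $x\in\mathcal X$, the error $e=\tilde x-x$ satisfies

$$E\{e^*Be\}\le\rho\quad\text{for each fixed }B\text{ with }0\preceq B\preceq I,\ \mathrm{Tr}(B)\le\varepsilon/(\beta\tau). \tag{25}$$

In the first case, this holds because $E\|e\|^2\le R_L$. In the second, it holds because

$$E\{ee^*\}=P_0\big(Txx^*T+M^*\Sigma(xx^*)M\big)P_0\preceq\beta P_0\preceq\beta\nu I.$$

Let $\mathrm{Proj}$ be the Euclidean projection onto $\mathcal X$. Let $\zeta_1,\dots,\zeta_S$ be independent $\mathcal{CN}(0,I)$ vectors, independent of $y$. Starting from $z_1=0$, perform the following steps for $j=1,\dots,S$.

1. Solve (22) at $z=z_j$ to obtain $G_j$, $g_j$ and $\Lambda_j$. Set $B_j=\Lambda_j/\lambda$.
2. Form $a_j=B_j^{1/2}\tilde x+\sqrt\tau\,\zeta_j$.
3. Set $z_{j+1}=\mathrm{Proj}\big((I-B_j)z_j+B_j^{1/2}a_j\big)$.

With $\bar G$ and $\bar g$ denoting the averages of the $G_j$ and $g_j$, the estimator is

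$$\hat x=\mathrm{Proj}(\bar Gy+\bar g). \tag{26}$$

The quantities $B_j$, $G_j$ and $g_j$ depend on the data only through $a_1,\dots,a_{j-1}$. By Lemma 2, each $B_j$ satisfies the constraints in (25).

*Lemma 3:* Let $x\in\mathcal X$. Run the iteration with any square-integrable $\tilde x$ that is independent of the $\zeta_j$, and let $e=\tilde x-x$. Then

$$E\{\mathcal E(\bar G,\bar g;x)\}\le(1+\varepsilon)^2V_\tau+2\varepsilon V_\tau\Big(1+\sum_jE\{e^*B_je\}\Big). \tag{27}$$

*Proof:* Let $u_j=z_j-x$. Since the projection does not increase the distance to $x$,

$$E\|u_{j+1}\|^2\le E\big\{\|(I-B_j)u_j+B_je\|^2+\tau\mathrm{Tr}(B_j)\big\}.$$

By convexity in an eigenbasis of $B_j$, the first term is at most $u_j^*(I-B_j)u_j+e^*B_je$. Summing over $j$ and using $\|u_1\|\le1$, we obtain

$$\sum_jE\{u_j^*B_ju_j-\tau\mathrm{Tr}(B_j)\}\le1+\sum_jE\{e^*B_je\}.$$

On the other hand, (23) and Lemma 2 give

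$$\mathcal E(G_j,g_j;x)\le(1+\varepsilon)^2V_\tau+\lambda\big(u_j^*B_ju_j-\tau\mathrm{Tr}(B_j)\big).$$

Averaging over $j$, and using (21) and the convexity of $\mathcal E$ in $(G,g)$, proves (27). ∎

The left-hand side of (27) is the MSE that $(\bar G,\bar g)$ would have on an independent observation. It remains to bound the effect of reusing $y$.

### C. Arbitrary Distributions

Suppose that

$$\tau\ge\tau_*:=\beta\,\varepsilon^{-3/2}d^{-1/2}. \tag{28}$$

This implies $\tau\ge\beta\nu/\varepsilon$, because $\nu\le1/d\le d^{-1/2}$.

Fix $x\in\mathcal X$ and the distributions of $H$ and $w$. Let $\mathbb P$ be the distribution of $(y,a_1,\dots,a_S)$. Let $\mathbb Q$ be its distribution when $\tilde x$ is replaced by the true $x$ in step 2. The estimator (26) is the same function of these variables in both cases.

Under $\mathbb Q$, the $a_j$ are independent of $y$. Lemma 3 with $e=0$ therefore gives

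$$E_{\mathbb Q}\|\hat x-x\|^2\le(1+2\varepsilon)^2V_\tau.$$

The same independence allows us to apply (25) in the chain rule for relative entropy:

$$D(\mathbb Q\|\mathbb P)=\frac1\tau\sum_jE_{\mathbb Q}\|B_j^{1/2}(G_0y-x)\|^2\le\frac{S\rho}\tau\le\frac{2\beta^2\nu}{\varepsilon\tau^2}\le2\varepsilon^2R_0\le4\varepsilon^2V_\tau.$$

The squared Hellinger distance $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ is at most $D(\mathbb Q\|\mathbb P)$. Since $\|\hat x-x\|\le2$, the triangle inequality in $L^2$ yields

$$\big(E_{\mathbb P}\|\hat x-x\|^2\big)^{1/2}\le\big(E_{\mathbb Q}\|\hat x-x\|^2\big)^{1/2}+2D(\mathbb Q\|\mathbb P)^{1/2}\le(1+6\varepsilon)V_\tau^{1/2}. \tag{29}$$

### D. Gaussian Distributions

For Gaussian observations, $\tau$ can be reduced to the scale of $\nu$. Suppose that

$$\tau\ge\tau_G:=4\beta^5\nu/\varepsilon^4. \tag{30}$$

Fix $x\in\mathcal X$, and write $y=Mx+\Sigma_x^{1/2}\xi$ with $\xi\sim\mathcal{CN}(0,I)$.

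Given $a_1,\dots,a_{j-1}$, the matrices $B_1,\dots,B_j$ are fixed. The conditional density of $\xi$ is proportional to

$$\exp\Big(-\|\xi\|^2-\frac1\tau\sum_{i<j}\big\|a_i-B_i^{1/2}G_0(Mx+\Sigma_x^{1/2}\xi)\big\|^2\Big).$$

This is a circular Gaussian density with covariance at most $I$. We use the mutual information formula for a Gaussian channel, together with $\log\det(I+A)\le\mathrm{Tr}(A)$. The conditional mutual information between $\xi$ and $a_j$ is then at most $\mathrm{Tr}(B_jG_0\Sigma_xG_0^*)/\tau$, which is at most $\rho/\tau$ by (25). Thus the mutual information between $\xi$ and $a=(a_1,\dots,a_S)$ is at most $S\rho/\tau$.

Talagrand's transportation inequality [15], in our normalization, states that any distribution $\mathbb M$ on $\mathbb C^n$ can be coupled with $\mathcal{CN}(0,I)$ at mean-squared distance at most $D(\mathbb M\|\mathcal{CN}(0,I))$. Apply it to the conditional distribution of $\xi$ given $a$. We obtain $\xi'\sim\mathcal{CN}(0,I)$, independent of $a$, such that $E\|\xi-\xi'\|^2\le S\rho/\tau$.

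Let $y'=Mx+\Sigma_x^{1/2}\xi'$. Both $G=G_0$ and $G=\bar G$ satisfy $\|G\|^2\le\beta\nu$. For either matrix, (12), (21) and (30) give

$$E\|G(y-y')\|^2\le\frac{\beta^2\nu S\rho}\tau\le\frac{\varepsilon^2\rho}{2\beta}\le\min\{\rho,\ \varepsilon^2V_\tau\}. \tag{31}$$

Since $y'$ is independent of $B_j$, the bound (25) applies to $G_0y'-x$. Combining it with (31),

$$E\{e^*B_je\}\le4\rho\le4\varepsilon\nu/\tau\le\varepsilon^5/\beta^5\le1/S.$$

Lemma 3 now shows that

$$E\|\bar Gy'+\bar g-x\|^2=E\{\mathcal E(\bar G,\bar g;x)\}\le(1+3\varepsilon)^2V_\tau.$$

A second application of (31) gives $E\|\hat x-x\|^2\le(1+4\varepsilon)^2V_\tau$.

### E. Summary of the Estimator

The following theorem collects these bounds. It places no restriction on the model.

**Theorem 2 (Nonlinear Estimator):** Let $0<\varepsilon\le1/2$. The estimator (26) requires $\lceil\beta^2/\varepsilon^2\rceil$ solutions of the SDP (22), in addition to the linear minimax design. For every $x\in\mathcal X$:

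1. if $\tau\ge\tau_G$ and $H-M$ and $w$ are circular Gaussian, then $E\|\hat x-x\|^2\le(1+4\varepsilon)^2V_\tau$;
2. if $\tau\ge\tau_*$, then $E\|\hat x-x\|^2\le(1+6\varepsilon)^2V_\tau$ for all distributions with the given moments.

## V. THE ASYMPTOTIC MINIMAX MSE

### A. General Covariance

To combine the two bounds, consider the conditions

$$4\beta^6(1+h\nu)\le\varepsilon^7d, \tag{A}$$

$$\beta\kappa\le\varepsilon^{9/2}\sqrt d. \tag{B}$$

Condition (A) implies the first two inequalities in (13). Since $\kappa\le\beta h/d$, it also implies $\tau_G\kappa\le\varepsilon^3$. Condition (B) says that $\tau_*\kappa\le\varepsilon^3$. Theorems 1 and 2 therefore give our main result.

**Theorem 3 (Minimax MSE):** Consider the model $y=Hx+w$, normalized as in (1). Let $V_\tau$ be defined by (9), and let $0<\varepsilon\le1/2$.

1. If (A) holds, then with $\tau=\tau_G$,
$$(1-37\varepsilon)V_\tau\le R_G\le(1+4\varepsilon)^2V_\tau.$$
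2. If (A) and (B) hold, then with $\tau=\max\{\tau_G,\tau_*\}$,
$$(1-37\varepsilon)V_\tau\le R_G\le R_*\le(1+6\varepsilon)^2V_\tau.$$

In both cases, the upper bound is attained by the estimator (26).

In particular, consider a sequence of models with $\beta^6(1+h\nu)/d\to0$, and let $\varepsilon\to0$ slowly enough. Then $R_G/V_\tau\to1$. If also $\beta\kappa/\sqrt d\to0$, then $R_*/R_G\to1$. In that case, an estimator that uses only the second-order statistics is asymptotically minimax both for the Gaussian distribution and for the worst distribution.

The matrices $M$ and $T$ enter (A) and (B) only through $\nu$ and $d$, so they may be ill-conditioned. The conditions are simplest for a *well-conditioned* sequence of models. By this we mean that for a fixed constant $c$,

$$T\preceq cI,\qquad (m/c)I\preceq M^*M\preceq cmI,\qquad \|K\|\le c.$$

In this case $\beta$ may be taken bounded and $\nu$ is of order $1/m$. Choosing $\Pi=I/(cm)$ shows that $R_0\ge1/(2c)$, so $d$ is of order $m$. By (5), $h=O(n)$. It follows that the formula for $R_G$ holds whenever $n=o(m^2)$.

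For such a sequence, the formula for $R_*$ holds whenever $n=o(m^{3/2})$. It holds throughout $n=o(m^2)$ if $\|K'\|$ is bounded. This is the case when the rows of $H$ are uncorrelated, when its columns are uncorrelated, and when $K$ is a Kronecker product, since in each case $\|K'\|=\|K\|$.

### B. Cases in Which the Linear Estimator Is Minimax

Under the asymptotic form of (A), the estimator of [1] is asymptotically minimax in the Gaussian model if and only if $V_\tau/R_L\to1$. A sufficient condition is that for every $X\succeq0$ there exists a vector $\mu$ with

$$\mu^*T\mu\le\mathrm{Tr}(TX),\qquad \mathcal K(\mu\mu^*)\succeq\mathcal K(X). \tag{32}$$

To see this, let $\Pi$ attain (8), put $\Delta=\Pi_\tau$, and choose $\mu$ for $X=\Pi-\Delta$. The pair $(\mu,\Delta)$ is feasible in (9), and $\Sigma(\mu\mu^*+\Delta)\succeq\Sigma(\Pi)$. Hence (11) gives $R_L\le(1+\beta\nu/\tau)V_\tau$. We verify (32) in two cases.

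*1) At Most Two Kronecker Terms:* Suppose that $\mathcal K(X)=\mathrm{Tr}(Q_1X)C_1+\mathrm{Tr}(Q_2X)C_2$, where $Q_i$ and $C_i$ are Hermitian. This includes white uncertainty and the Kronecker model of a multiple-antenna channel.

We use the rank-reduction argument of [16]. The positive semidefinite matrices whose inner products with $T$, $Q_1$ and $Q_2$ equal those of $X$ form a compact convex set. Let $WW^*$ be an extreme point, where $W$ has $r$ independent columns. If $r^2>3$, then there is a nonzero Hermitian $\Theta$ such that $W\Theta W^*$ is orthogonal to all three matrices. For small $\delta$, both $W(I\pm\delta\Theta)W^*$ then lie in the set, which is a contradiction. Thus $r\le1$, and (32) holds.

*2) Uncorrelated Columns:* If $T$ is diagonal and $K_{ab}=0$ for $a\ne b$, then (32) holds with $\mu_a=\sqrt{X_{aa}}$. This includes uncorrelated entries with arbitrary variances, when $C_w$ is arbitrary and $T$ is diagonal.

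Since $\beta\nu/\tau_G\le\varepsilon$, the first part of Theorem 3 gives the following.

**Theorem 4 (Optimality of the Linear Estimator):** Suppose that (A) holds for some $0<\varepsilon\le1/2$, and that the covariance satisfies (32), as it does in the two cases above. Then

$$(1-38\varepsilon)R_L\le R_G\le R_*\le R_L.$$

## VI. EXAMPLES

### A. Failure of Linear Estimation

Let $x=(s,x_1,\dots,x_N)$ with $s\in\mathbb C^2$, so that $m=N+2$. Let $T=I$ and $\gamma\ge\sqrt2$. We observe

$$y_0=\sqrt{\gamma N}\,s+w_0,\qquad y_i=\sqrt{\gamma N}\,x_i\phi+\sqrt\gamma\,\xi_i\otimes s+w_i,\quad 1\le i\le N.$$

Here $\phi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$, and the vectors $\xi_i\in\mathbb C^2$ are zero-mean, white and mutually uncorrelated. Each $y_i$ can be viewed as two samples at two antennas, corrupted by an interferer with unknown signature $s$.

In this model,

$$\beta=1+\gamma,\qquad \|K\|=2\gamma,\qquad \nu=\frac1{1+\gamma N},\qquad R_0=\frac m{m+\gamma N},$$

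so that $d\ge N/2$.

For a feasible second moment in (8) or (9), let $X_s$ be the $2\times2$ block that corresponds to $s$. Put

$$\theta=\mathrm{Tr}(X_s),\qquad J=\tfrac12\mathrm{Tr}\big((I+\gamma X_s)^{-1}\big).$$

The weighted least-squares estimate of $x_i$ from $y_i$ has variance $1/(\gamma NJ)$. Shrink these estimates by a common factor, and estimate $s$ by $y_0/\sqrt{\gamma N}$. This shows that the Wiener error is at most

$$\Big(\frac1{1-\theta}+\gamma J\Big)^{-1}+\frac2{\gamma N}. \tag{33}$$

The Wiener error is at least the first term when the $x_i$ have variance $(1-\theta)/N$ and are uncorrelated with each other and with $s$.

In (8), the smallest value of $J$ is $1/(1+\gamma\theta/2)$, attained at $X_s=\theta I/2$. In (9), one eigenvalue of $X_s$ is at most $\tau$, so that

$$J\ge\frac12\Big(\frac1{1+\gamma\tau}+\frac1{1+\gamma\theta}\Big). \tag{34}$$

A rank-one $X_s$ attains the right-hand side with $\tau$ replaced by zero.

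For fixed $\gamma$, the sequence of models is well-conditioned, and Theorem 3 applies with $\tau\to0$ and $\tau\ge1/N$. Maximizing over $\theta$ gives

$$\lim_{N\to\infty}R_G=\lim_{N\to\infty}R_*=\frac{2(\gamma+1)}{\gamma(\gamma+4+2\sqrt2)},\qquad \lim_{N\to\infty}R_L=\frac{\gamma+2}{(3+2\sqrt2)\gamma}.$$

Thus linear estimation has an error floor as $\gamma$ grows, whereas the minimax MSE behaves like $2/\gamma$.

Now let $\gamma=N^{1/4}$. Taking $X_s=I/4$ in (8) gives $R_L\ge1/6$. Apply the second part of Theorem 2 with $\varepsilon=1/2$ and $\tau=\tau_*=O(N^{-1/4})$. By (33) and (34), $V_\tau\le2/\gamma+2\tau+2/(\gamma N)$. We conclude that

$$R_L\ge1/6,\qquad R_*=O(m^{-1/4}).$$

### B. Sharpness of the Dimension Condition

We next show that the requirement $h\nu=o(d)$ cannot be relaxed to $h\nu=O(d)$. For well-conditioned models, this means that $n=o(m^2)$ cannot be relaxed to $n=O(m^2)$.

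Let $m$ be a power of two, and let $W_1,\dots,W_{m^2}$ be the tensor products of Pauli matrices. They are Hermitian and unitary, and $\mathrm{Tr}(W_iW_j)=m\delta_{ij}$. Take $T=I$, and let the first $m$ observations be $y_0=\sqrt m\,x+w_0$. For each $i$ and each sign, append to $H$ a group of $L$ zero-mean circular Gaussian rows, each of whose product with $x$ has variance $x^*(I\pm W_i)x/2$. All rows are independent.

This model is well-conditioned, with

$$n=m+2Lm^2,\qquad \|K\|\le1,\qquad \nu=\frac1{m+1},\qquad R_0=\frac12.$$

By (5), $h\le Lm^2$, so that $h\nu/d\le2L$. By (12), $V_\tau\ge1/4$ for all $\tau\ge\nu$.

Let $c_i$ be the difference between the average squared moduli of the observations in the two groups with index $i$. Then $E\{c_i\}=x^*W_ix$, and $\hat X=m^{-1}\sum_ic_iW_i$ has mean $xx^*$.

For a unit vector $v$, we have $\sum_i(v^*W_iv)^2=m$. Hence $v^*(\hat X-xx^*)v$ is a weighted sum of independent centered exponential variables, whose means before centering are at most 2. The weights have sum of squares $2/(mL)$ and modulus at most $1/(mL)$. By Bernstein's inequality [17], there is an absolute constant $c_0>0$ such that

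$$\Pr\{|v^*(\hat X-xx^*)v|>t\}\le2\exp\big(-c_0mL\min\{t^2,t\}\big).$$

A union bound over a $1/4$-net of the sphere, with at most $9^{2m}$ points, gives $E\|\hat X-xx^*\|\le C/\sqrt L$ for an absolute constant $C$.

Let $\hat v$ be a unit eigenvector of $\hat X$ with the largest eigenvalue. Then $\|x\|^2-|\hat v^*x|^2\le2\|\hat X-xx^*\|$. Since $\hat v$ is independent of $w_0$, the estimator $\hat v\hat v^*y_0/\sqrt m$ shows that

$$R_G\le2C/\sqrt L+1/m.$$

Thus $R_G/V_\tau$ can be made smaller than any positive constant by choosing a large fixed $L$ and letting $m$ grow. At this scale, the covariance of $y$ alone nearly determines $x$ up to a phase.

## VII. CONCLUSION

We determined the asymptotic minimax MSE over all estimators in a complex linear model with an unobserved random matrix. The result holds under condition (A) for circular Gaussian distributions, and under (A) and (B) when only two moments are known. The minimax MSE is the value of the dual of the linear minimax problem, restricted to a rank-one matrix plus a matrix of small norm, and a sequence of SDPs attains it. Under (A), the restriction has no asymptotic effect for Kronecker covariances, so that the linear estimator of [1] is asymptotically minimax. For other covariances, nonlinear estimation can improve the MSE by a polynomial factor.

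We showed that the dependence of (A) on $h\nu/d$ is sharp. We do not know whether (B) is necessary, and we have not optimized the powers of $\beta$ and $\varepsilon$.
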